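\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\BBB}{\mathcal{B}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\TTT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\error}{error}
\DeclareMathOperator{\hs}{hs}
\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\Neg}{Neg}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Convex Hulls and Center Points of Independently Trained Halfspaces}
\author{Claude}
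\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split a sample into $m$ subsamples of size $k$, and fit a consistent halfspace in $\R^d$ to each of them. We show that, with high probability, \emph{every} convex combination of the $m$ parameter vectors has generalization error $O(d\log(mk)/k)$. The previous bound is larger by a factor of about $\min\{m,d\}$. If the halfspaces are not consistent then their training errors add up, but the complexity term is still paid only once. It follows that Tukey depth is not needed in the reduction of Beimel et al.\ [COLT '19] from private learning of halfspaces to private center points: any private algorithm that finds a point in the convex hull of $m$ points gives a learner with $\tilde O(md)$ examples, instead of $\tilde O(m^2d)$.

We also prove lower bounds. The plain average of the $m$ vectors can have error $\Omega(d\log(mk/d)/k)$. For center points of sufficiently many vectors, the worst-case error is $\Theta(d\log d/k)$, where the previous bound was $\tilde O(d^2/k)$.
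\end{abstract}

\section{Introduction}

A common way to learn from a large or sensitive dataset is to cut it into parts, train a model on each part, and merge the models. In private data analysis this is the \emph{sample and aggregate} method of \citet{NRS07}. Each record affects just one of the models, so only the merging step has to be private, in the following sense.

\begin{definition}[\citealp{DMNS06}]
A randomized algorithm $\AAA$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\AAA(S)\in F]\le e^{\eps}\Pr[\AAA(S')\in F]+\delta$ whenever $F$ is a set of outputs and $S'$ results from $S$ by replacing one record.
\end{definition}

\citet{BMNS19} applied this method to halfspaces in $\R^d$. Their learner fits a consistent halfspace to each of $m$ subsamples of size $k$, views these halfspaces as vectors $h_1,\dots,h_m\in\R^{d+1}$, and privately selects a vector $h$ in their convex hull. Suppose that $h$ has \emph{Tukey depth} $r$, so that every closed halfspace of $\R^{d+1}$ containing $h$ contains at least $r$ of the $h_i$'s. Then every mistake of $h$ is shared by $r$ of the $h_i$'s, and therefore
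\begin{equation}\label{eq:old}
\error_\DDD(h)\le\frac1r\sum_{i=1}^m\error_\DDD(h_i).
\end{equation}
Each $h_i$ has error $\tilde O(d/k)$, so $h$ has error $\tilde O(\frac mr\cdot\frac dk)$. This is the reason for seeking a \emph{center point}, for which $m/r=O(d)$. For an arbitrary point of the convex hull the loss is $m$, which Carath\'eodory's theorem lowers to $\min\{m,d+2\}$. Thus, once $m\ge d$, both kinds of points are only known to have error $\tilde O(d^2/k)$.

Inequality~\eqref{eq:old} cannot be improved. Let $\DDD$ be uniform on the unit vectors $e_1,\dots,e_d$, all labeled $0$, and take $r$ copies of each of the $d$ halfspaces $\{x: d\cdot x_j\ge1\}$. Each of them has error $1/d$, while their average has depth $r$ and error $1$. The halfspaces in this example, however, were not obtained by training. We ask the following question, which to our knowledge has not been raised before.
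\begin{quote}
\emph{How large can the error of a point in the convex hull of independently trained halfspaces be, and how much does its depth matter?}
\end{quote}
There are reasons to expect the loss to be real. The $m$ halfspaces have about $md$ parameters in total, each of them may overfit its own subsample in an arbitrary way, and their error regions may be disjoint. We show that the loss is nevertheless only logarithmic.

\subsection{Our Results}

In the informal statements we omit the dependence on the confidence parameter.

\paragraph{The whole convex hull generalizes.}
Our main result holds for every distribution. It makes no assumption on margins, on norms, or on how the halfspaces and the weights are chosen.

\begin{theorem}[Informal]\label{thm:introMain}
Let $S_1,\dots,S_m$ be independent samples of size $k$ from a distribution $\DDD$ on $\R^d\times\{0,1\}$. With high probability, for all $h_1,\dots,h_m\in\R^{d+1}$ and every $h$ in their convex hull,
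\[
\sqrt{\error_\DDD(h)}\le\sqrt{\sum_{i=1}^m\error_{S_i}(h_i)}+O\left(\sqrt{\frac{d\log(mk)}{k}}\right).
\]
In particular, if each $h_i$ is consistent with $S_i$, then $\error_\DDD(h)=O(d\log(mk)/k)$.
\end{theorem}

For $m=1$ this is the relative deviation bound of Vapnik and Chervonenkis. For larger $m$ it says that training errors accumulate under averaging, as the example above shows they must, while the gaps between training error and true error essentially do not.

\paragraph{A better reduction from halfspaces to convex hull.}
\citet{BMNS19} observed that finding some point of the convex hull might be easier than finding a deep one. Their analysis of a learner built on the easier task requires $\tilde O(m^2d/\alpha)$ examples for error $\alpha$. Theorem~\ref{thm:introMain} removes a factor of $m$, and gives a better bound for an arbitrary point than was known for a center point.

\begin{theorem}[Informal]
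A private algorithm that finds a point in the convex hull of $m$ points yields, with a single call, a private learner for halfspaces with sample complexity $\tilde O(md/\alpha)$.
\end{theorem}

\paragraph{The error of a center point.}
Depth does bring one benefit: it removes $m$ and $k$ from the logarithm. Call $h$ an \emph{approximate center point} of $h_1,\dots,h_m\in\R^{d+1}$ if its depth is at least $m/(2d+4)$. This is the depth that the algorithm of \citet{BMNS19} achieves.

\begin{theorem}[Informal]\label{thm:introCenter}
Run a consistent learner on each of $m=\Omega(d^2\log d)$ independent samples of size $k$. With high probability, every approximate center point of the outputs has error $O(d\log d/k)$.
\end{theorem}

\paragraph{Lower bounds.}
We construct a consistent learner for which the plain average of the outputs has expected error $\Omega(d\log(mk/d)/k)$, and another for which \emph{all} approximate center points have error $\Omega(d\log d/k)$. Hence Theorem~\ref{thm:introCenter} is tight, and the consistent case of Theorem~\ref{thm:introMain} is tight whenever $mk\ge d^{1+\Omega(1)}$. This covers the range $m=\Omega(d)$ that arises in private aggregation. Outside this range a gap between $\log(mk/d)$ and $\log(mk)$ remains. When $m\ge d^2$ and $m,k$ are polynomial in $d$, the worst point of the convex hull and the best center point have the same worst-case error, up to a constant factor.

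\subsection{Other Related Work}

A bound like~\eqref{eq:old}, with the Carath\'eodory factor, was proved by \citet{GZMGL16} for the convex hull of solutions to sampled convex programs. \citet{KBMG17} merge hypotheses by iterated Radon points, which boosts the confidence when the risk is quasi-convex. The classification error of a halfspace is not quasi-convex. Averaging of separately trained models has also been analyzed for smooth, locally strongly convex losses, for example by \citet{ZDW13}.

The closest geometric results concern Tverberg partitions. By linear programming duality, the special case of our Lemma~\ref{lem:partition} in which the combination is a negative constant is a statement about random Tverberg partitions. These were studied by \citet{Sob18}, whose bounds need parts of size at least $d\cdot\min\{m,d\}$. Following \citet{Che24}, \citet{DD26} used radial isotropic position to find a point that lies, with constant probability, in the convex hull of $O(d\log d)$ random points. Their construction could replace our Lemma~\ref{lem:virtual}, at the price of another logarithm in Theorem~\ref{thm:introCenter}. It does not give Theorem~\ref{thm:introMain}. For the uniform distribution on the vertices of a simplex, every fixed point is outside the convex hull of $t$ samples with probability at least $e^{-t/d}$, and a union bound over halfspaces would then require $t=\Omega(d^2)$.

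Further private algorithms for points in the convex hull appear in \citet{KSS20}, \citet{KMMST24}, \citet{NTY25} and \citet{AAS26}. \citet{KMMST24} also reduce private linear programming to this task, with one call in every iteration of the ellipsoid method. The learners of \citet{KMST20} and \citet{KT26} avoid the reduction altogether, and the latter uses $\tilde O(d^{2.5}\log^*|X|)$ examples on a grid $X$. Combining our reduction with the convex hull algorithms cited here does not improve on that learner. What we improve is the generalization bound, and with it the reduction.

\section{Preliminaries}

This section fixes our terminology and states the three inequalities that we use.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$. There are $m$ subsamples, each of size $k$, and $n=mk$. The letters $C,C_1,C_2$ denote absolute constants, which we do not optimize. Distributions and learners are assumed to be Borel measurable. We write $A^+$ for the pseudoinverse of a matrix $A$.

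\subsection{Halfspaces and Tukey Depth}

A vector $h=(a,w)\in\R^d\times\R$ represents the halfspace $\hs_h:\R^d\to\{0,1\}$, where $\hs_h(x)=1$ exactly when $\ip ax\ge w$. For a distribution $\DDD$ on labeled examples $(x,\sigma)$, let $\error_\DDD(h)=\Pr_{(x,\sigma)\sim\DDD}[\hs_h(x)\ne\sigma]$. For a sample $S$, let $\error_S(h)$ be the fraction of its examples that $\hs_h$ mislabels. A distribution or a sample is \emph{realizable} if some vector has error $0$ on it. A \emph{consistent learner} is a possibly randomized map that returns such a vector on every realizable sample.

\begin{definition}[\citealp{Tuk75}]
The \emph{Tukey depth} of $h$ among $h_1,\dots,h_m$ is the least value of $|\{i:h_i\in F\}|$ over closed halfspaces $F\subseteq\R^{d+1}$ that contain $h$.
\end{definition}

The points of positive depth are the points of the convex hull.

\subsection{Preliminaries from Probability}

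The following is the relative deviation bound of Vapnik and Chervonenkis \citep[see][Theorem~5.1]{BBL05}, combined with Sauer's lemma.

\begin{theorem}\label{thm:vc}
Let $\mathcal F$ be a family of sets of VC dimension at most $v$, and let $P_n$ be the empirical distribution of $n$ independent draws from $P$. With probability at least $1-\beta$, every $F\in\mathcal F$ satisfies
\[
\left|\sqrt{P(F)}-\sqrt{P_n(F)}\right|\le2\sqrt{\frac{v\ln(2n+1)+\ln(8/\beta)}{n}}.
\]
\end{theorem}

\begin{theorem}[{\citealp[Proposition~1.1]{Cha07}}]\label{thm:chatterjee}
Let $a_{jl}\in[0,1]$ for $j,l\in[n]$, let $\pi$ be a uniformly random permutation of $[n]$, and let $Y=\sum_ja_{j\pi(j)}$. For every $t>0$,
\[
\Pr[|Y-\E Y|\ge t]\le2\exp\left(-\frac{t^2}{4\E Y+2t}\right).
\]
\end{theorem}

A \emph{random partition} is a map $\chi:[n]\to[m]$ chosen uniformly among the maps that take each value $k$ times. For a set of pairs $P\subseteq[n]\times[m]$, let $\hit(P)=|\{j:(j,\chi(j))\in P\}|$.

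\begin{claim}\label{cl:hit}
For every $P\subseteq[n]\times[m]$ and $u>0$, we have $\Pr\bigl[\hit(P)<|P|/m-\sqrt{6u|P|/m}\bigr]\le2e^{-u}$.
\end{claim}
\begin{proof}
Write $\chi(j)=\lceil\pi(j)/k\rceil$. Then $Y=\hit(P)$ has the form in Theorem~\ref{thm:chatterjee}, and $\E Y=|P|/m$. Let $t=\sqrt{6u\E Y}$. If $t\ge\E Y$ then the event is empty. Otherwise $4\E Y+2t\le6\E Y$, and the theorem gives the bound.
\end{proof}

\subsection{Counting Sign Patterns}

\begin{theorem}[\citealp{War68}; see \citealp{GJ95}]\label{thm:warren}
Let $K\ge v\ge1$ and $\Delta\ge1$. A list of $K$ real polynomials of degree at most $\Delta$ in $v$ variables attains at most $(8e\Delta K/v)^v$ sign vectors in $\{-,0,+\}^K$.
\end{theorem}

\section{Bounding the Error of a Convex Combination}\label{sec:main}

We first work with linear functions. Fix nonzero vectors $z_1,\dots,z_n\in\R^D$. For a tuple $G=(g_1,\dots,g_m)$ of vectors in $\R^D$, define
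\[
\Neg(G)=\{(j,i)\in[n]\times[m]:\ip{g_i}{z_j}<0\},\qquad
W(G)=\Bigl\{j\in[n]:\sum_{i=1}^m\ip{g_i}{z_j}<0\Bigr\}.
\]
One should think of $W(G)$ as the mistakes of the combined hypothesis on the whole sample. If example $j$ is placed in subsample $\chi(j)$, then $\hit(\Neg(G))$ is the total number of mistakes that the hypotheses make on their own subsamples.

Every $j\in W(G)$ occurs in some pair of $\Neg(G)$. So for a fixed $G$ the expectation of $\hit(\Neg(G))$ is at least $|W(G)|/m$. We want a similar bound for all $G$ simultaneously, but $G$ has $mD$ parameters, which is too many for a union bound. Instead, we find large \emph{subsets} of $\Neg(G)$ that have few parameters, about $D$ for every $|W(G)|$ pairs. Small families of inner or outer approximations are familiar for a single halfspace \citep{MR17,BKMS21}. Here $m$ halfspaces have to share the budget of one.

\subsection{Defining Certificates}

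Let $R\subseteq[n]$ be nonempty, and let $\omega_j>0$ for $j\in R$. Put
\[
V=\operatorname{span}\{z_j:j\in R\},\qquad A=\sum_{j\in R}\omega_jz_jz_j^\top .
\]
Then $\ip xy_A=x^\top A^+y$ is an inner product on $V$. We denote its norm by $\|\cdot\|_A$.

\begin{definition}\label{def:cert}
Let $R,\omega,V,A$ be as above. Let $B\subseteq\{j:z_j\in V\}\times[m]$, choose real numbers $b_{ji}$ for $(j,i)\in B$, and put $y_i=\sum_{j:(j,i)\in B}b_{ji}z_j$. The \emph{certificate} defined by these choices is the set
\[
T=\{(j,i)\in[n]\times[m]:\ z_j\in V\text{ and }\ip{y_i}{z_j}_A<-\|z_j\|_A\}.
\]
For an integer $q\ge1$, let $\TTT_q$ be the family of certificates that can be defined with $|R|+|B|\le q$.
\end{definition}

The family $\TTT_q$ depends on $z_1,\dots,z_n$, but not on $G$ or $\chi$.

\begin{claim}\label{cl:count}
$|\TTT_q|\le(14nm)^{2q}$.
\end{claim}
\begin{proof}
The pair $(R,B)$ is a nonempty subset of size at most $q$ of a set of size $n+nm$, so there are at most $(2nm)^q$ such pairs. Fix one. This fixes $V$, and leaves $v=|R|+|B|\le\min\{q,2nm\}$ real variables $\omega_j,b_{ji}$. Express all vectors of $V$ and the matrix $A$ in an orthonormal basis of $V$. Now $\det A>0$ and $A^{-1}=\adj(A)/\det A$. For $z_j\in V$ let $f_{ji}=y_i^\top\adj(A)z_j$. Then $(j,i)\in T$ if and only if
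\[
f_{ji}<0\qquad\text{and}\qquad f_{ji}^2-\det(A)\cdot z_j^\top\adj(A)z_j>0 .
\]
These are at most $2nm$ polynomials, of degree at most $2\dim V\le2v$. By Theorem~\ref{thm:warren} they attain at most $(32e\,nm)^v$ sign vectors. Hence $|\TTT_q|\le(64e\,n^2m^2)^q\le(14nm)^{2q}$.
\end{proof}

\subsection{Finding a Large Certificate}

The next lemma is the core of the argument. Its first step is the leave-one-out bound on leverage scores, as used by \citet{CLMMPS15}. The greedy correction in its second step is a perceptron-type argument, as used for covering numbers by \citet{Zha02}.

\begin{lemma}\label{lem:cert}
For every $G$ and every nonempty $W\subseteq W(G)$ there are an integer $q\ge4D$ and a certificate $T\in\TTT_q$ such that
\[
T\subseteq\Neg(G)\qquad\text{and}\qquad|T\cap(W\times[m])|\ge\frac{q}{80D}\,|W|.
\]
\end{lemma}
\begin{proof}
For $j\in W$ let $v_j=z_j/\sum_i|\ip{g_i}{z_j}|$. The denominator is positive, since $\sum_i\ip{g_i}{z_j}<0$. For the same reason,
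\begin{equation}\label{eq:normal}
\sum_{i=1}^m|\ip{g_i}{v_j}|=1\qquad\text{and}\qquad\sum_{i=1}^m\max\{0,-\ip{g_i}{v_j}\}\ge\frac12 .
\end{equation}

\paragraph{Choosing the inner product.}
Draw $j_0,j_1,\dots,j_{4D}$ independently and uniformly from $W$. Let
\[
A=\sum_{t=1}^{4D}v_{j_t}v_{j_t}^\top,\qquad \bar A=A+v_{j_0}v_{j_0}^\top,
\]
and let $V$ be the range of $A$. The $4D+1$ numbers $v_{j_t}^\top\bar A^+v_{j_t}$ are nonnegative and identically distributed, and their sum is $\operatorname{rank}\bar A\le D$. By Markov's inequality, $v_{j_0}^\top\bar A^+v_{j_0}\le1/2$ with probability at least $1/2$. In that case the Cauchy--Schwarz inequality gives $\ip u{v_{j_0}}^2\le\frac12u^\top\bar Au$ for all $u\in\R^D$, which rearranges to $\ip u{v_{j_0}}^2\le u^\top Au$. Taking $u\perp V$ shows that $v_{j_0}\in V$, and taking $u=A^+v_{j_0}$ shows that $\|v_{j_0}\|_A\le1$. We can therefore fix $j_1,\dots,j_{4D}$ so that the set
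\[
W'=\{j\in W:\ v_j\in V\text{ and }\|v_j\|_A\le1\}
\]
has size at least $|W|/2$. The matrix $A$ has the form required by Definition~\ref{def:cert}, with $R=\{j_1,\dots,j_{4D}\}$.

\paragraph{Sparsifying $G$.}
Let $\gamma_{ti}=\ip{g_i}{v_{j_t}}$ for $t\in[4D]$ and $i\in[m]$. By~\eqref{eq:normal}, $\sum_{t,i}|\gamma_{ti}|=4D$. This sum does not depend on $m$, which is the source of the saving. Put $y_i^*=Ag_i=\sum_t\gamma_{ti}v_{j_t}$. For all $x\in V$ and $a\in\R^{4D}$,
\begin{equation}\label{eq:frame}
\ip{y_i^*}x_A=\ip{g_i}x\qquad\text{and}\qquad\Bigl\|\sum_ta_tv_{j_t}\Bigr\|_A^2\le\sum_ta_t^2 .
\end{equation}
The equality holds because $AA^+x=x$. For the inequality, let $M$ be the matrix with columns $v_{j_1},\dots,v_{j_{4D}}$. Its left side is $a^\top M^\top(MM^\top)^+Ma$, and $M^\top(MM^\top)^+M$ is an orthogonal projection.

Fix a threshold $\theta>0$. For each $i$ we build a sparse approximation $y_i$ of $y_i^*$. Start with $y_i=\sum_{t:|\gamma_{ti}|\ge\theta}\gamma_{ti}v_{j_t}$. By~\eqref{eq:frame},
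\[
\|y_i^*-y_i\|_A^2\le\sum_{t:|\gamma_{ti}|<\theta}\gamma_{ti}^2 .
\]
As long as some $j\in[n]$ has $z_j\in V$ and $|\ip{y_i^*-y_i}{z_j}_A|>\theta\|z_j\|_A$, add to $y_i$ the vector $\ip{y_i^*-y_i}{z_j}_A\,z_j/\|z_j\|_A^2$. Each such step lowers $\|y_i^*-y_i\|_A^2$ by more than $\theta^2$, so there are at most $\sum_{t:|\gamma_{ti}|<\theta}\gamma_{ti}^2/\theta^2$ steps. At the end, $y_i$ is a linear combination of at most $\sum_t\min\{1,\gamma_{ti}^2/\theta^2\}$ of the vectors $z_j\in V$, and
\begin{equation}\label{eq:approx}
|\ip{g_i}{z_j}-\ip{y_i}{z_j}_A|\le\theta\|z_j\|_A\qquad\text{for every $j\in[n]$ with $z_j\in V$.}
\end{equation}
Let $T_\theta$ be the certificate defined by $A$ and the vectors $y_i/\theta$. It is defined with $|R|+|B|\le\cost(\theta)$, where
\[
\cost(\theta)=4D+\sum_{t,i}\min\{1,\gamma_{ti}^2/\theta^2\}.
\]
If $(j,i)\in T_\theta$ then $\ip{y_i}{z_j}_A<-\theta\|z_j\|_A$, and~\eqref{eq:approx} gives $\ip{g_i}{z_j}<0$. Thus $T_\theta\subseteq\Neg(G)$. In the other direction, if $j\in W'$ and $\ip{g_i}{v_j}<-2\theta$, then
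\[
\ip{y_i}{v_j}_A<-2\theta+\theta\|v_j\|_A\le-\theta\|v_j\|_A ,
\]
so $(j,i)\in T_\theta$. Hence $|T_\theta\cap(W\times[m])|\ge\gain(\theta)$, where
\[
\gain(\theta)=|\{(j,i)\in W'\times[m]:\ip{g_i}{v_j}<-2\theta\}| .
\]

\paragraph{Choosing the threshold.}
By~\eqref{eq:normal},
\[
\int_0^{1/2}\gain(\theta)\,d\theta=\frac12\sum_{j\in W'}\sum_{i=1}^m\max\{0,-\ip{g_i}{v_j}\}\ge\frac{|W'|}4\ge\frac{|W|}8 .
\]
Since $\int_0^\infty\min\{1,\gamma^2/\theta^2\}\,d\theta=2|\gamma|$ for every real $\gamma$,
\[
\int_0^{1/2}\cost(\theta)\,d\theta\le2D+2\sum_{t,i}|\gamma_{ti}|=10D .
\]
So some $\theta\in(0,1/2)$ satisfies $\gain(\theta)\ge\frac{|W|}{80D}\cost(\theta)$. Take $T=T_\theta$ and $q=\lfloor\cost(\theta)\rfloor$.
\end{proof}

\subsection{Partitioning the Sample at Random}

One certificate has at least $|W(G)|/20$ pairs, which is already enough for consistent hypotheses. To obtain the optimal coefficient in front of the training errors, we apply Lemma~\ref{lem:cert} repeatedly.

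\begin{lemma}\label{lem:partition}
Let $0<\beta<1$ and $L=D\ln(14nm)+\ln(1/\beta)$. With probability at least $1-\beta$ over a random partition, every $G$ satisfies
\[
\sqrt{|W(G)|/m}\le\sqrt{\hit(\Neg(G))}+C_1\sqrt L .
\]
\end{lemma}
\begin{proof}
Let $\ell=\ln(14nm)$. Consider the finite sequences $(q_1,T_1),\dots,(q_t,T_t)$ in which $T_s\in\TTT_{q_s}$ for every $s$. To each sequence associate the integer $Q=q_1+\dots+q_t$ and the set $P=T_t\setminus(T_1\cup\dots\cup T_{t-1})$. By Claim~\ref{cl:count}, at most $2^{Q-1}e^{2Q\ell}$ sequences have a given value of $Q$. Apply Claim~\ref{cl:hit} to each of them with $u=3Q\ell+\ln(1/\beta)$. The failure probabilities sum to at most $\beta\sum_{Q\ge1}(2e^{-\ell})^Q\le\beta$. So with probability at least $1-\beta$, all sequences satisfy
\begin{equation}\label{eq:event}
\hit(P)\ge\frac{|P|}m-\sqrt{\frac{6|P|}m\bigl(3Q\ell+\ln(1/\beta)\bigr)} .
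\end{equation}
Assume that this event occurs. Fix $G$ with $W(G)\neq\emptyset$, and let $\mu=|W(G)|/m$.

We choose certificates $T_1,T_2,\ldots\subseteq\Neg(G)$ in rounds. Write $P_t=T_t\setminus(T_1\cup\dots\cup T_{t-1})$ and $n_t=|W(G)|-\sum_{s<t}|P_s|$. Round $t$ takes place if $n_t>0$. In this round, let $W_t$ consist of those $j\in W(G)$ that occur in no pair of $T_1\cup\dots\cup T_{t-1}$. Then $|W_t|\ge n_t$. Let $q_t$ and $T_t$ be given by Lemma~\ref{lem:cert} for $W_t$. All pairs of $T_t\cap(W_t\times[m])$ are new, so
\begin{equation}\label{eq:progress}
|P_t|\ge\frac{q_tn_t}{80D}\ge\frac{n_t}{20}.
\end{equation}
The integers $n_t$ strictly decrease, so there is a last round $\tau$. Put $p_t=\min\{|P_t|,n_t\}$ and $\rho_t=|P_t|/p_t$. Then $\rho_t=1$ for $t<\tau$, while $\rho_\tau\ge1$ and $p_\tau=n_\tau$. Together with~\eqref{eq:progress}, this gives
\[
\sum_{t=1}^\tau\frac{p_t}m=\mu,\qquad\frac{p_t}m\le0.95^{t-1}\mu,\qquad q_t\le80D\rho_t .
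\]
In particular $q_1+\dots+q_t\le80Dt\rho_t$. For the sequence of the first $t$ rounds we therefore have $3Q\ell+\ln(1/\beta)\le240t\rho_tL$, and~\eqref{eq:event} yields
\[
\hit(P_t)\ge\rho_t\left(\frac{p_t}m-38\sqrt{tL\cdot\frac{p_t}m}\right).
\]
As $\hit(P_t)\ge0$ and $\rho_t\ge1$, the inequality remains true without the factor $\rho_t$. The sets $P_t$ are disjoint subsets of $\Neg(G)$, so
\[
\hit(\Neg(G))\ge\mu-C_1\sqrt{\mu L},\qquad\text{where}\quad C_1=38\sum_{t\ge1}\sqrt{t\cdot0.95^{t-1}}<\infty .
\]
If $\sqrt\mu\le C_1\sqrt L$ there is nothing to prove. Otherwise $\mu-C_1\sqrt{\mu L}\ge(\sqrt\mu-C_1\sqrt L)^2$, and the lemma follows.
\end{proof}

\subsection{The Generalization Bound}

\begin{theorem}\label{thm:main}
Let $d,m,k\ge1$ and $0<\beta<1$. Let $S_1,\dots,S_m$ be independent samples of size $k$ from a distribution $\DDD$ on $\R^d\times\{0,1\}$. With probability at least $1-\beta$, for all $h_1,\dots,h_m\in\R^{d+1}$ and every convex combination $h=\sum_i\lambda_ih_i$,
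\begin{equation}\label{eq:main}
\sqrt{\error_\DDD(h)}\le\sqrt{\sum_{i:\lambda_i>0}\error_{S_i}(h_i)}+C\sqrt{\frac{d\ln(2mk)+\ln(1/\beta)}k}.
\end{equation}
If instead $S_1,\dots,S_m$ is a random partition of an arbitrary list $S$ of $mk$ labeled examples, then the same holds with $\error_S(h)$ in place of $\error_\DDD(h)$.
\end{theorem}
\begin{proof}
We begin with the second statement. Let $S=((x_j,\sigma_j))_{j\in[n]}$, let $D=d+1$, and let $z_j=(2\sigma_j-1)\cdot(x_j,-1)$. Assume that the event of Lemma~\ref{lem:partition} occurs, and fix the $h_i$'s and $\lambda_i$'s.

Decrease the last coordinate of every $h_i$, and hence of $h$, by the same small positive amount. If the amount is small enough, no prediction on $S$ changes and no $x_j$ lies on the boundary of any of these $m+1$ halfspaces. Now each of these vectors errs on example $j$ exactly when its inner product with $z_j$ is negative. For $g_i=\lambda_ih_i$ we get
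\[
\frac{|W(G)|}m=k\cdot\error_S(h),\qquad\hit(\Neg(G))=k\sum_{i:\lambda_i>0}\error_{S_i}(h_i).
\]
Since $L=O(d\ln(2mk)+\ln(1/\beta))$, dividing the conclusion of Lemma~\ref{lem:partition} by $\sqrt k$ proves the second statement.

For the first statement, generate $S_1,\dots,S_m$ by drawing $S\sim\DDD^n$ and partitioning it at random. Apply the second statement conditionally on $S$, with confidence parameter $\beta/2$. The error sets of halfspaces have VC dimension at most $d+1$. By Theorem~\ref{thm:vc}, with probability at least $1-\beta/2$ every $h$ satisfies
\[
\sqrt{\error_\DDD(h)}\le\sqrt{\error_S(h)}+2\sqrt{\frac{(d+1)\ln(2n+1)+\ln(16/\beta)}n}.
\]
As $n\ge k$, the two bounds give~\eqref{eq:main} for a suitable $C$.
\end{proof}

\section{Learning Halfspaces Using Any Point in the Convex Hull}

Let $X\subset\R^d$ be finite. Figure~\ref{fig:learner} shows the learner of \citet{BMNS19}, with smaller subsamples and with a random partition. The random partition lets us bound the empirical error on worst-case inputs as well.

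\begin{figure}[htb]
\centering
\fbox{\parbox{0.93\textwidth}{
\begin{center}\textbf{Algorithm $\AAA_{\rm HullLearner}$}\end{center}
\textbf{Preprocessing:} Choose a set $H\subset\R^{d+1}$ with one vector for each labeling of $X$ by a halfspace, so that $|H|\le(|X|+1)^{d+1}$. Let $\AAA$ be an algorithm whose input is a list of $m$ points of $H$.

\medskip
\textbf{Algorithm:} The input is a list $S$ of $n=mk$ labeled examples from $X$.
\begin{enumerate}
\item Split $S$ at random into subsamples $S_1,\dots,S_m$ of size $k$.
\item For every $i$, let $h_i$ be the first vector in $H$ that minimizes $\error_{S_i}$.
\item Return $h=\AAA(h_1,\dots,h_m)$.
\end{enumerate}
}}
\caption{Learning a halfspace with one call to a convex hull algorithm.}\label{fig:learner}
\end{figure}

\begin{theorem}\label{thm:learner}
Suppose that $\AAA$ is $(\eps,\delta)$-differentially private and that, on every input in $H^m$, its output lies in the convex hull of the input with probability at least $1-\beta/2$. Then $\AAA_{\rm HullLearner}$ is $(\eps,\delta)$-differentially private, and it has the following guarantees.
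\begin{enumerate}
\item On every realizable input $S$, with probability at least $1-\beta$ its output mislabels at most $O\bigl(m(d\log(2n)+\log(2/\beta))\bigr)$ examples of $S$.
\item On a sample from a realizable distribution, with probability at least $1-\beta$ its output has error at most $\alpha$, for a sample size
\[
n=O\left(\frac m\alpha\Bigl(d\log\frac{2md}\alpha+\log\frac2\beta\Bigr)\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The privacy argument is that of \citet{BMNS19}. Only the utility argument is new.

\paragraph{Privacy.} Fix the partition of the indices, which is independent of the data. Replacing one example changes at most one $h_i$, so the guarantee of $\AAA$ applies. Averaging over the partition preserves it.

\paragraph{Utility.} On a realizable input, $\error_{S_i}(h_i)=0$ for every $i$. Apply Theorem~\ref{thm:main} with confidence parameter $\beta/2$. With probability at least $1-\beta$, its conclusion holds and $h$ is a convex combination of the $h_i$'s. The empirical error in Item~1, or the true error in Item~2, is then at most $C^2(d\ln(2mk)+\ln(2/\beta))/k$. Multiplying by $n$ gives Item~1. The bound is at most $\alpha$ for some $k=O\bigl(\frac1\alpha(d\log\frac{2md}\alpha+\log\frac2\beta)\bigr)$, which gives Item~2.
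\end{proof}

For example, with the private center point algorithm of \citet{BMNS19} as $\AAA$, the dependence of their learner on the dimension drops from $\tilde O(d^{4.5})$ to $\tilde O(d^{3.5})$.

\section{Bounding the Error of a Center Point}

The proof of~\eqref{eq:old} compares $h$ with the $h_i$'s at a random example. Depth allows the comparison to be made at \emph{any} point of $\R^d$, even one outside the support of $\DDD$. We show that if $h$ has a large error, then there is a point that $h$ mislabels and almost all the $h_i$'s label correctly. The point comes from the following lemma. The last step of its proof is a standard leave-one-out argument \citep[see][]{GW01}.

\begin{lemma}\label{lem:virtual}
There is a constant $C_2\ge4$ for which the following holds. Let $P$ be a distribution on $\R^d$, let $0<\gamma\le1/2$, and let $t=\lceil C_2d\ln(d/\gamma)\rceil$. Then some point $y\in\R^d$ lies in the convex hull of $t$ independent draws from $P$ with probability at least $1-\gamma$.
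\end{lemma}
\begin{proof}
Let $b=\lceil2d/\gamma\rceil$. Draw $x_1,\dots,x_{bt}$ from $P$, split them at random into $b$ parts of size $t$, and let $K_1,\dots,K_b$ be the convex hulls of the parts. These polytopes are independent and identically distributed.

Suppose that $\bigcap_iK_i=\emptyset$. Describe each $K_i$ by finitely many affine inequalities. By Farkas' lemma there are affine functions $g_1,\dots,g_b$ with $g_i\ge0$ on $K_i$ and $\sum_ig_i\equiv-1$. View them as linear functions of the vectors $z_j=(x_j,1)$. Then $|W(G)|/b=t$ and $\hit(\Neg(G))=0$. If $C_2$ is large enough, then
\[
t>C_1^2\bigl((d+1)\ln(14b^2t)+\ln(2/\gamma)\bigr),
\]
so $G$ violates the conclusion of Lemma~\ref{lem:partition} with confidence parameter $\gamma/2$. Hence $\bigcap_iK_i\ne\emptyset$ with probability at least $1-\gamma/2$.

Let $y_i$ be the point of smallest norm in $\bigcap_{i'\ne i}K_{i'}$, or $0$ if this set is empty. We claim that if $\bigcap_iK_i\ne\emptyset$, then $y_i\notin K_i$ for at most $d$ indices $i$. Let $y^*$ be the point of smallest norm in $\bigcap_iK_i$, and let $U=\{x:\|x\|<\|y^*\|\}$. The convex sets $U,K_1,\dots,K_b$ have no common point. By Helly's theorem, the same is true of a subfamily of at most $d+1$ of them, and this subfamily must include $U$. So $U\cap\bigcap_{i\in I}K_i=\emptyset$ for some set $I$ of size at most $d$. For $i\notin I$, the point $y^*$ still has the smallest norm in $\bigcap_{i'\ne i}K_{i'}$. This minimizer is unique, so $y_i=y^*\in K_i$, as claimed.

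By symmetry, $\Pr[y_1\notin K_1]\le\gamma/2+d/b\le\gamma$. Since $y_1$ is independent of $K_1$, some fixed value $y$ of $y_1$ satisfies $\Pr[y\notin K_1]\le\gamma$.
\end{proof}

\begin{theorem}\label{thm:deep}
Let $\DDD$ be realizable, and let $h_1,\dots,h_m$ be the outputs of independent runs of a consistent learner $\BBB$ on independent samples of size $k$ from $\DDD$. Suppose that
\[
16\bigl((d+2)\ln(2m+1)+\ln(8/\beta)\bigr)<r\le m .
\]
Then with probability at least $1-\beta$, every $h$ of Tukey depth at least $r$ among $h_1,\dots,h_m$ satisfies
\[
\error_\DDD(h)=O\left(\frac{d\log(2dm/r)}k\right).
\]
\end{theorem}
\begin{proof}
Let $\nu$ be the distribution of $h_1$, let $\gamma=r/(8m)$, and let $t$ be as in Lemma~\ref{lem:virtual}. Closed halfspaces of $\R^{d+1}$ have VC dimension $d+2$. By Theorem~\ref{thm:vc} and the assumption on $r$, with probability at least $1-\beta$ every closed halfspace $F$ that contains at least $r$ of the $h_i$'s satisfies $\sqrt{\nu(F)}>\frac12\sqrt{r/m}$, that is, $\nu(F)>2\gamma$. It therefore suffices to show that every $h$ with $\error_\DDD(h)\ge4t/k$ lies in a closed halfspace $F$ with $\nu(F)\le2\gamma$.

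Fix such an $h$, and let $c$ be a halfspace with error $0$. For one of the labels $\sigma$, the convex set
\[
E=\{x\in\R^d:\ c(x)=\sigma\text{ and }\hs_h(x)\ne\sigma\}
\]
has probability at least $2t/k$. Let $y$ be given by Lemma~\ref{lem:virtual} for the distribution of $x$ conditioned on $E$. Since $E$ is convex, $y\in E$, and so $\hs_h(y)\ne\sigma$.

By the Chernoff bound, a sample of size $k$ has fewer than $t$ points in $E$ with probability at most $e^{-t/4}\le\gamma$. Given that it has at least $t$, the first $t$ of them are independent draws from the conditional distribution. Thus, with probability at least $1-2\gamma$, the point $y$ is a convex combination of examples labeled $\sigma$. In that case the output of $\BBB$ gives $y$ the label $\sigma$. Now consider the closed halfspace
\[
F=\{h'\in\R^{d+1}:\ (2\sigma-1)\ip{h'-h}{(y,-1)}\le0\}.
\]
It contains $h$, and none of its members gives $y$ the label $\sigma$. Hence $\nu(F)\le2\gamma$.
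\end{proof}

Taking $r=m/(2d+4)$ gives the following.

\begin{corollary}\label{cor:center}
In the setting of Theorem~\ref{thm:deep}, suppose that $m$ is at least a sufficiently large constant times $d^2\log(2d)+d\log(1/\beta)$. Then with probability at least $1-\beta$, every approximate center point of $h_1,\dots,h_m$ has error $O(d\log(2d)/k)$.
\end{corollary}

\section{Lower Bounds on the Error of Averages and Center Points}

We now show that the logarithmic losses are necessary. In both constructions the domain is finite, every label is $0$, and $h_i=\BBB(S_i)$ for a single deterministic consistent learner $\BBB$. The learner gives a large score to points that it has not seen, so that its mistakes survive averaging. As before, $S_1,\dots,S_m$ are independent samples of size $k$.

\begin{theorem}\label{thm:lbAverage}
Let $d\ge3$, $m\ge1$ and $k\ge d\ln(2m)$. There are a realizable distribution $\DDD$ and a consistent learner $\BBB$ such that
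\[
\E\left[\error_\DDD\Bigl(\frac1m\sum_{i=1}^m\BBB(S_i)\Bigr)\right]\ge\frac{d\ln(mk/d)}{80k}.
\]
\end{theorem}
\begin{proof}
Let $s=\bigl\lfloor\sqrt{k/(d\ln(2m))}\bigr\rfloor\ge1$ and $\Lambda=\ln(2ms)$. Since $s\le2^{s-1}$, we have $\Lambda\le s\ln(2m)$, and hence $s\Lambda\le k/d$. Since $2s\ge\sqrt{k/(d\ln(2m))}$ and $m\ge\ln(2m)$, we have $\Lambda\ge\frac12\ln(mk/d)$. Let $p=1-e^{-\Lambda/k}$, so that $\Lambda/(2k)\le p\le\Lambda/k$.

Choose $\lfloor d/3\rfloor\ge d/5$ disjoint blocks of three coordinates. For a block $b$ and $t\in[s]$, let $x_{b,t}$ equal $(1,t,t^2)$ on block $b$ and $0$ elsewhere. The distribution $\DDD$ gives probability $p$ to each $x_{b,t}$, which is at most $ds\Lambda/k\le1$ in total. The remaining probability is at the origin.

On samples from $\DDD$, the learner outputs $(a,1)$, where $a$ is defined block by block and is $0$ outside the blocks. If the sample contains all of $x_{b,1},\dots,x_{b,s}$, then $a$ is $0$ on block $b$. Otherwise, let $x_{b,t_0}$ be the first missing point, and choose block $b$ of $a$ so that
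\[
\ip a{x_{b,t}}=m\bigl(1-2(t-t_0)^2\bigr)\qquad\text{for all }t .
\]
Among the points of the support, only missing ones get the label $1$, so the learner is consistent.

Fix a block $b$, and let $Y$ be the number of pairs $(i,t)$ for which $x_{b,t}$ is missing from $S_i$. Then $\E Y=ms\cdot e^{-\Lambda}=1/2$. Any two distinct pairs are both counted with probability at most $e^{-2\Lambda}$, because $(1-2p)^k\le(1-p)^{2k}$. So $\E[Y(Y-1)]\le1/4$, and
\[
\Pr[Y=1]\ge\E Y-\E[Y(Y-1)]\ge1/4 .
\]
When $Y=1$, one hypothesis gives the missing point the score $m$ and all the others vanish on block $b$. The average then gives this point the score $1$, and mislabels it. Summing over the blocks, the expected error is at least $\frac d5\cdot\frac p4\ge\frac{d\Lambda}{40k}\ge\frac{d\ln(mk/d)}{80k}$.
\end{proof}

The second bound applies to all approximate center points at once. Thus it holds for every rule, private or not, that selects one of them.

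\begin{theorem}\label{thm:lbCenter}
Let $d$ be sufficiently large, and let $m\ge d^2$ and $k\ge d\ln d$. There are a realizable distribution $\DDD$ and a consistent learner $\BBB$ such that, with probability at least $1-2^{-d}$, every approximate center point $h$ of $\BBB(S_1),\dots,\BBB(S_m)$ satisfies
\[
\error_\DDD(h)\ge\frac{d\ln d}{8k}.
\]
\end{theorem}
\begin{proof}
Define $p$ by $(1-p)^k=d^{-1/2}$, so that $\frac{\ln d}{4k}\le p\le\frac{\ln d}{2k}\le\frac1d$. The distribution $\DDD$ gives probability $p$ to each unit vector $e_j$, and the remaining probability to the origin. On samples from $\DDD$ the learner outputs $(a,1)$, where $a_j=0$ if $e_j$ is in the sample and $a_j=d$ otherwise. Let $r=\lceil m/(2d+4)\rceil$, and note that $r\ge d/3$.

Say that $S_i$ \emph{covers} a set $J\subseteq[d]$ if it contains $e_j$ for all $j\in J$. The occupancy numbers of independent draws are negatively associated \citep{DR98}, so this event has probability at most $\prod_{j\in J}\Pr[e_j\in S_i]=(1-d^{-1/2})^{|J|}$. Therefore the probability that some $J$ of size at least $d/2$ is covered by $r$ of the samples is at most
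\[
2^d\binom mr e^{-r\sqrt d/2}\le\Bigl(8e(2d+4)e^{-\sqrt d/2}\Bigr)^r\le8^{-r}\le2^{-d}.
\]

Assume that there is no such $J$, and let $h$ have depth at least $r$. Since $h$ is in the convex hull of the outputs, $h=(a,1)$ for some $a$. Let $J=\{j:a_j<1\}$ index the unit vectors that $h$ labels correctly, and suppose that $|J|\ge d/2$. The closed halfspace
\[
\Bigl\{(a',w'):\ \sum_{j\in J}a'_j\le\sum_{j\in J}a_j\Bigr\}
\]
contains $h$, so it contains $\BBB(S_i)$ for at least $r$ indices $i$. As $\sum_{j\in J}a_j<d$, each of these outputs vanishes on $J$. So $r$ of the samples cover $J$, a contradiction. Hence $h$ mislabels more than $d/2$ unit vectors, and $\error_\DDD(h)\ge pd/2\ge\frac{d\ln d}{8k}$.
\end{proof}

\end{document}
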